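\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs,enumitem}
\setlist{nolistsep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{A Simpler Hardness Proof for EQ1 Allocation\\ under Two-Sided Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social commerce platform assigns products to re-sellers subject to \emph{two-sided cardinality constraints}, which bound both the number of products per re-seller and the number of re-sellers per product. Gupta et al.\ (WWW 2023) proved that it is NP-complete to decide whether some such allocation is equitable up to one item (EQ1). Their proof starts from 3-Partition, whose hardness is classically obtained from 3-Dimensional Matching through two numerical encodings.

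We reduce from 3-Dimensional Matching in a single step, by combining their dummy re-seller with a scheduling gadget of Lenstra, Shmoys and Tardos. One use of the pigeonhole principle replaces both encodings, the promise on the sizes of the numbers, and the final averaging argument. The proof also gives a stronger theorem: the problem is NP-complete even when every re-seller gets exactly two products, every product goes to exactly one re-seller, and all utilities lie in $\{0,1,2\}$.
\end{abstract}

\noindent\textbf{Keywords:} Fair division, cardinality constraints, equitability, Nash social welfare, NP-completeness

\section{Introduction}
In social commerce, products reach customers through \emph{re-sellers}, whose earnings depend on which products the platform recommends to them. A recommendation list has a prescribed length, and a product has a prescribed amount of exposure. Gupta et al.~\cite{Gupta} modelled this as fair division under two-sided cardinality constraints, and asked whether earnings can be made \emph{equitable up to one item} (EQ1). Without the constraints the answer is always yes~\cite{Gourves,Freeman}. With them, Gupta et al.\ showed that the answer can be no, and that deciding it is NP-complete~\cite[Theorem~2]{Gupta}. This last theorem is our subject.

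Their reduction, the only earlier proof we know of, is short. It adds to a 3-Partition instance a dummy re-seller, whose income sets a target for all the others. The numerical starting point, however, has two costs:
\begin{itemize}
\item \emph{Work behind the citation:} The textbook hardness proof for 3-Partition~\cite[\S4.2]{GJ} first encodes 3-Dimensional Matching (3DM) in the digits of integers, obtaining 4-Partition. It then simulates groups of four by groups of three, using pairing and filler numbers. These two steps make up most of the complete argument.
\item \emph{Dependence on the numbers:} The reduction uses a promise that all numbers are close to a third of the target, and it recovers a partition by averaging. Its utilities grow with the instance, and its bundles have three products.
\end{itemize}
Both costs can be avoided. Our contributions are the following:
\begin{itemize}
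\item \textbf{Direct proof:} We replace the three reductions leading from 3DM to EQ1 by one, which is about as long as the last of the three. It cites only the NP-completeness of 3DM (\S\ref{sec:eq1}).
\item \textbf{Stronger statement:} Hardness holds with two products per re-seller, one re-seller per product, and utilities in $\{0,1,2\}$. With at most one product per re-seller, or with utilities in $\{0,1\}$, the problem is in P (\S\ref{sec:eq1} and \S\ref{sec:scope}).
\item \textbf{One construction for two theorems:} Combined with a known AM--GM argument~\cite{JainVaish}, the same instance yields the other hardness theorem of~\cite{Gupta}, which concerns Nash social welfare (\S\ref{sec:nash}).
\end{itemize}
The two ingredients are not ours. The dummy re-seller comes from~\cite{Gupta}, and the matching gadget comes from Lenstra, Shmoys and Tardos~\cite{LST}. Our observation is that they fit together with no numerical problem in between.

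\section{The Product Allocation Model}
We first recall the utilities and then the constraints, in the notation of~\cite{Gupta}.

\subsection{Utilities}
An instance has $m$ re-sellers and $n$ products. Re-seller $u_i$ has a rational utility $W_{i,j}\ge 0$ for product $p_j$, and values a set $S$ of products at $U_i(S)=\sum_{p_j\in S}W_{i,j}$. In~\cite{Gupta}, $W_{i,j}$ is a selling probability multiplied by the revenue of $p_j$. Every nonnegative matrix has this form, since all revenues can be set to one sufficiently large number.

\subsection{Cardinality Constraints}
An \emph{allocation} $A$ gives a set $A_i$ of products to each re-seller $u_i$. The instance specifies nonnegative integers $L_1\le L_2$ and $R_1\le R_2$, and $A$ is \emph{feasible} if it meets both conditions below.
\begin{enumerate}
\item \textbf{Re-seller side:} $L_1\le |A_i|\le L_2$ for every re-seller $u_i$.
\item \textbf{Product side:} $R_1\le |\{i: p_j\in A_i\}|\le R_2$ for every product $p_j$.
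\end{enumerate}

\section{Hardness of Fair Allocation under Cardinality Constraints}
We begin with EQ1, continue with variants of the main theorem, and end with Nash social welfare.

\subsection{Equitability up to One Item (EQ1)}
\label{sec:eq1}
\begin{definition}[EQ1]
An allocation $A$ is EQ1 if, for all re-sellers $u_i,u_k$ with $A_k\ne\emptyset$, the inequality $U_i(A_i)\ge U_k(A_k\setminus\{p\})$ holds for some $p\in A_k$.
\end{definition}

Consider a re-seller who must take two products and values every product at~$2$. Whichever product is removed, a value of $2$ remains, so EQ1 requires everyone else to earn at least~$2$. This target may be out of reach.

\begin{restatable}{theorem}{thmNone}
\label{thm:none}
Some instance has a feasible allocation but no feasible EQ1 allocation.
\end{restatable}
\begin{proof}
This is Theorem~1 of~\cite{Gupta}; Appendix~\ref{app:none} gives a small example.
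\end{proof}

The main theorem says that it is hard to tell whether the target can be reached. Its first sentence is Theorem~2 of~\cite{Gupta}, and its second is our strengthening.

\begin{restatable}{theorem}{thmMain}
\label{thm:main}
It is NP-complete to decide whether an instance has a feasible EQ1 allocation. This remains true when $L_1=L_2=2$, $R_1=R_2=1$, and all utilities lie in $\{0,1,2\}$.
\end{restatable}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

In the proof, each triple $(x,y,z)$ of a 3DM instance becomes a re-seller, who can earn $2$ either from a token of type $x$ or from the two products $y$ and $z$. Each type has one token too few. The triples left without a token therefore supply a perfect matching. Table~\ref{tab:compare} compares this with the earlier proof.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & \textbf{Gupta et al.~\cite{Gupta}} & \textbf{Theorem~\ref{thm:main}}\\
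\midrule
Cited hard problem & 3-Partition with a size promise & 3DM, unrestricted\\
Reductions counted from 3DM & three (two are in~\cite{GJ}) & one\\
Solution recovered by & size bounds and averaging & pigeonhole\\
Products per re-seller & three & two\\
Utilities & grow with the instance & $0,1,2$\\
\bottomrule
\end{tabular}
\caption{The two proofs that deciding the existence of a feasible EQ1 allocation is NP-complete.}
\label{tab:compare}
\end{table}

\subsection{Scope of the Hardness Result}
\label{sec:scope}
Nothing in this subsection is needed for Theorem~\ref{thm:main}. Define \emph{$\alpha$-EQ1} by relaxing the EQ1 inequality to $U_i(A_i)\ge\alpha\, U_k(A_k\setminus\{p\})$. The same reduction handles this relaxation for $\alpha>1/2$. It also handles larger bundles, including the bundles of size three used in~\cite{Gupta}.

\begin{restatable}{corollary}{corGap}
\label{cor:gap}
Fix an integer $L\ge2$ and a rational $\alpha\in(1/2,1]$. Deciding whether a feasible $\alpha$-EQ1 allocation exists is NP-complete, even when $L_1=L_2=L$, $R_1=R_2=1$, and all utilities lie in $\{0,1,2,2/(L-1)\}$.
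\end{restatable}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

If bundles and utilities may be large, the number of re-sellers can be fixed instead. For this, we pare the argument of~\cite{Gupta} down to a few lines that use only ordinary Partition. Unlike Theorem~\ref{thm:main}, this argument gives only weak NP-hardness.

\begin{restatable}{proposition}{propThree}
\label{prop:three}
With utilities written in binary, deciding whether a feasible EQ1 allocation exists is NP-complete for three re-sellers, $L_1=2$, $L_2=n$ and $R_1=R_2=1$.
\end{restatable}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

Finally, a standard flow argument shows where the hardness in Theorem~\ref{thm:main} ends.

\begin{restatable}{proposition}{propEasy}
\label{prop:easy}
If $L_2\le1$, or if all utilities lie in $\{0,1\}$, the existence of a feasible EQ1 allocation can be decided in polynomial time.
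\end{restatable}
\begin{proof}
See Appendix~\ref{app:easy}.
\end{proof}

\subsection{Nash Social Welfare}
\label{sec:nash}
\begin{problem}[\textsc{2S-CardNashOpt}~\cite{Gupta}]
Find a feasible allocation that maximizes the Nash product $\prod_i U_i(A_i)$.
\end{problem}

Gupta et al.\ prove this problem NP-hard by a separate reduction from balanced Partition~\cite[Theorem~4]{Gupta}. The instance built for Theorem~\ref{thm:main} makes a second construction unnecessary. The analysis is essentially the one that Jain and Vaish~\cite{JainVaish} use for matching under two-sided preferences, and we claim no novelty for it.

\begin{restatable}{theorem}{thmNash}
\label{thm:nash}
\textsc{2S-CardNashOpt} is NP-hard, even when $L_1=L_2=2$, $R_1=R_2=1$, and all utilities lie in $\{0,1,2\}$.
\end{restatable}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{Related Work}
\noindent\textbf{Equitable allocation:}
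For additive utilities over goods, unconstrained EQ1 allocations always exist~\cite{Gourves,Freeman}. Deciding existence becomes NP-complete when goods and chores are mixed~\cite{HosseiniSethia}, and also when each item may go only to designated agents~\cite{Sun}. In our setting all items are goods and any re-seller may take any product, so the hardness is caused by the cardinality bounds. Barman~\cite{Barman} obtains approximately equitable partitions into parts of equal size when a single set function evaluates all parts. Here the re-sellers have different utilities.

\smallskip
\noindent\textbf{Scheduling and max-min allocation:}
Lenstra, Shmoys and Tardos~\cite{LST} reduced 3DM to makespan minimization, using a machine for each triple, unit jobs for two of the coordinates, and jobs of length two for the remaining coordinate. Our triple re-sellers, element products and tokens are this gadget, with a lower bound on utility in place of an upper bound on load. Bez\'akov\'a and Dani~\cite{BD} proved the corresponding factor-two hardness for max-min allocation, and Corollary~\ref{cor:gap} reflects the same gap. Equalizing bundle sizes with worthless items is also standard; see, for example,~\cite{KM}.

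\smallskip
\noindent\textbf{Nash welfare with capacities:}
The construction closest to ours is that of Jain and Vaish~\cite{JainVaish}. They reduce from rainbow perfect matching, a reformulation of 3DM, to show that Nash-optimal matching is NP-hard with capacities two and values in $\{0,1,2\}$. Their theorem concerns welfare maximization rather than the existence of EQ1 allocations.

\section{Conclusion}
A lower bound on bundle size lets one re-seller impose an income target on all the others. Meeting a target of $2$ with utilities in $\{0,1,2\}$ already encodes 3-Dimensional Matching. Together, these two facts prove the NP-completeness theorem of Gupta et al.\ without passing through 3-Partition, and they show that it holds with two products per re-seller.

\appendix
\section*{Appendix}

\section{Non-Existence Proof}
\label{app:none}
\thmNone*
\begin{proof}
Take two re-sellers and four products, with $L_1=L_2=2$ and $R_1=R_2=1$. One re-seller values every product at $0$, and the other values every product at $2$. The feasible allocations are the splits into two pairs, and for each of them EQ1 would require $0\ge2$.
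\end{proof}

\section{Hardness Proofs}
\label{app:hard}
\thmMain*
\begin{proof}
Feasibility and EQ1 can be checked in polynomial time, so the problem is in NP. We reduce from the following NP-complete problem~\cite{Karp}.

\begin{definition}[3DM]
Given disjoint sets $X,Y,Z$ of size $q$ and a set of $s$ triples in $X\times Y\times Z$, decide whether there is a perfect matching, that is, a choice of $q$ pairwise disjoint triples.
\end{definition}

Let $d(x)$ be the number of triples containing $x\in X$. We may assume that every $d(x)\ge1$, since otherwise the answer is no.

\smallskip\noindent\textbf{The instance.}
The re-sellers are the $s$ triples and one dummy. The products are the elements of $Y\cup Z$, together with $d(x)-1$ \emph{tokens of type $x$} for each $x\in X$ (so $s-q$ tokens in all) and $s-q+2$ \emph{blanks}. The triple $(x,y,z)$ values $y$ and $z$ at $1$ each, tokens of type $x$ at $2$ each, and all other products at~$0$. The dummy values every product at~$2$. Set $L_1=L_2=2$ and $R_1=R_2=1$.

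\smallskip\noindent\textbf{Forward direction.}
Given a perfect matching, let each matched triple $(x,y,z)$ take $y$ and $z$. For each $x$, let each of the $d(x)-1$ unmatched triples containing $x$ take a token of type $x$ and a blank. The dummy takes the last two blanks. This allocation is feasible. Every triple earns $2$, and the dummy earns $4$, which drops to $2$ when a product is removed. Hence the allocation is EQ1.

\smallskip\noindent\textbf{Reverse direction.}
Take a feasible EQ1 allocation. The dummy retains a value of $2$ after either of its products is removed, so
\begin{equation}
\text{every triple earns at least } 2. \label{eq:target}
\end{equation}
Each $x\in X$ lies in $d(x)$ triples but has only $d(x)-1$ tokens, so we can choose a triple $(x,y,z)$ that holds no token of type $x$. By~\eqref{eq:target}, it holds both $y$ and $z$. The $q$ chosen triples have distinct first coordinates, and no product has two holders, so they are pairwise disjoint.
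\end{proof}

\corGap*
\begin{proof}
Membership in NP is clear. In the instance above, set $L_1=L_2=L$, add $(L-2)(s+1)$ blanks, and let the dummy value every product at $2/(L-1)$. In any feasible allocation the dummy again retains exactly $2$ after one removal. A perfect matching gives an EQ1 allocation as before, with $L-2$ further blanks for everyone, and this allocation is also $\alpha$-EQ1. Conversely, $\alpha$-EQ1 makes every triple earn at least $2\alpha>1$. The utilities of triples are integers, so~\eqref{eq:target} holds and yields a perfect matching.
\end{proof}

\propThree*
\begin{proof}
Partition asks whether positive integers $a_1,\dots,a_r$ with sum $2T$ can be split into two parts of sum $T$, and is NP-complete~\cite{Karp}. Assume that all $a_j<T$, as otherwise the answer is immediate. Take products $p_1,\dots,p_r$ and two blanks. Two re-sellers value $p_j$ at $a_j$ and blanks at $0$, and a dummy values every product at $T$.

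In an equal split each part has at least two numbers. Giving the parts to the two re-sellers and the blanks to the dummy is therefore feasible, and it is EQ1, with utilities $T,T,2T$. Conversely, in a feasible allocation the dummy retains at least $T$ after one removal. EQ1 then gives both other re-sellers at least $T$ out of a total of $2T$, which is an equal split.
\end{proof}

\thmNash*
\begin{proof}
Use the instance of Theorem~\ref{thm:main}. It has $s+1$ re-sellers and $2s+2$ products, so feasible allocations exist. In each of them the dummy earns $4$, and the $s$ triples together earn at most $2q+2(s-q)=2s$. By the AM--GM inequality, the Nash product is at most $4\cdot2^s$, with equality exactly when every triple earns $2$. A perfect matching gives equality by the forward direction above. Conversely, equality gives~\eqref{eq:target}, and hence a perfect matching. Thus the optimal Nash product decides 3DM.
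\end{proof}

\section{Tractable Cases}
\label{app:easy}
\propEasy*
\begin{proof}
We use the fact that, in a network with integer lower and upper bounds on its arcs, the existence of an integral flow within the bounds can be decided in polynomial time~\cite[Chapter~6]{AMO}. Join a source to each $u_i$ with bounds $[L_1,L_2]$, each $u_i$ to each $p_j$ with bounds $[0,1]$, and each $p_j$ to a sink with bounds $[R_1,R_2]$. The integral flows correspond to the feasible allocations. If $L_2\le1$, every feasible allocation is EQ1, because one removal empties any nonempty bundle. A single flow computation then suffices.

If all utilities lie in $\{0,1\}$, an allocation is EQ1 exactly when all earnings lie in $\{t,t+1\}$ for some $t\in\{0,\dots,n\}$. For a given $t$, add for each re-seller a node $u_i'$ and an arc from $u_i$ to $u_i'$ with bounds $[t,t+1]$. Whenever $W_{i,j}=1$, let the arc into $p_j$ leave $u_i'$ instead of $u_i$. The new arc then carries exactly $U_i(A_i)$ units, so it suffices to test these $n+1$ networks.
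\end{proof}

\end{document}
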